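# Solving Linear Inverse Problems Exactly Using Lipschitz Generative Priors: Guarantees Without an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient descent (PGD) is a standard method for compressive sensing with a generative prior. For a general $L$-Lipschitz generator on a $k$-dimensional ball of radius $r$, existing analyses use $O(k\log(Lr/\delta))$ Gaussian measurements and guarantee convergence only to within $\delta$ of the signal. We show that the same algorithm, with the same order of measurements, converges linearly to the signal itself and is stable under noise. The exceptions form a set that can be covered by balls whose radii satisfy $\sum_i r_i^k\le 2\delta^k$. No smoothness, injectivity or network structure is assumed. With $m$ measurements the exceptional set therefore has size $(Lr)^ke^{-\Omega(m)}$, and we prove that this is optimal up to the constant in the exponent, both for PGD and for every stable decoder. For analytic generators, including tanh and GELU networks, we reduce the dependence on $\delta$ for a fixed signal to $\log\log(1/\delta)$.

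## 1. Introduction

### 1.1 Motivation

A linear inverse problem asks for a signal $x^*\in\mathbb R^n$ given
$$y=Ax^*+e,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known and $e$ is noise. When $m<n$, a prior is needed. Bora et al. [2] proposed to assume that $x^*$ lies in the range $\mathcal S$ of a generator $G$ with a $k$-dimensional input.

Shah and Hegde [1] proposed to recover $x^*$ by alternating gradient steps with projections onto $\mathcal S$. Their theorem asserts that, for a differentiable generator and no noise, the iterates converge to $x^*$. It assumes
$$\|A(x-x')\|^2\ge\gamma\|x-x'\|^2-\delta\qquad(x,x'\in\mathcal S),$$
together with $\|A\|^2\le\gamma$. For small $\delta$, a Gaussian matrix with $m\ll n$ does not meet both conditions. In addition, the last step of the proof discards the slack $\delta$.

Later work removed the spectral norm condition [3, 4, 5], but for general generators the slack has remained. It appears as a floor in the error bound, and removing it by letting $\delta\to0$ sends the required number of measurements to infinity. We ask whether exact convergence holds for general generators with a fixed number of measurements.

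### 1.2 Our Contributions

We show that it does, apart from a small set of signals, and we determine the size of that set.

1. **Exact convergence (Theorem 2.3).** For every Lipschitz generator, $m=O(k\log(Lr/\delta))$ measurements give linear convergence with no floor, outside a set of $k$-dimensional Hausdorff content $2\delta^k$. On that set the known guarantee, with floor $\delta$, still holds.
2. **Smooth networks (Theorem 3.1).** For depth-$d$ networks with the usual analytic activations and any polynomially bounded weights, $m=O(kd\log n)$ permits $\delta=\exp(-n^d)$, both as the floor for all signals and as the size parameter of a fixed exceptional set. The Lipschitz theory gives a floor $n^{-O(d)}$ at this sample size.
3. **Optimality (Theorem 3.2).** For some $C^\infty$ generator, PGD stalls on a set of content $(Lr)^ke^{-O(m)}$, and every decoder is unstable on a set of that size. Thus the conclusion of [1] cannot hold for every signal.

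The main ingredient is a deterministic fact (Proposition 2.4). Seen from most of its points, a Lipschitz image of a $k$-ball occupies only $\varepsilon^{-O(k)}$ directions at resolution $\varepsilon$, counting all distances together. A net argument treats one distance scale at a time and cannot be summed over infinitely many scales.

As in [1], projection onto $\mathcal S$ is treated as an oracle.

### 1.3 Related Work

Previous guarantees fall into three groups. The first covers all Lipschitz generators and has an error floor. It includes the analysis of least squares in [2] and of PGD in [4, 5]. The closest statement to ours is that of Liu and Han [5, Theorem 3], which gives linear convergence to within $O(\delta)$ plus noise and representation error. The order $k\log(Lr/\delta)$ is necessary for stable recovery of worst-case signals [6, 7].

The second group obtains exact recovery from additional structure: piecewise-linear networks [2], manifolds with controlled reach [9, 10], and, most recently, piecewise-linear networks followed by one sigmoid layer, for unsaturated signals (Scott, Plan and Yılmaz [8]). These results are uniform over their signal classes, so ours do not subsume them. They do not apply to general generators, and [8] leaves smooth hidden activations open.

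The third group concerns almost every signal. Alberti et al. [11] show that $k+1$ generic measurements identify a $k$-rectifiable random vector almost surely. Barański, Gutman and Śpiewak [12] obtain pointwise Hölder inverses with exponent below one. These results provide neither an absolute noise constant nor a convergent iteration.

Our proofs borrow several ideas. Removing a set of small content and counting non-flat scales by a square function come from the bi-Lipschitz decompositions of Jones [13] and Schul [14]. Those theorems control distances on each of many pieces. We need to control directions to all pieces at once, with bounds singly exponential in $k$. Counting jumps of averages by comparison with a martingale follows [15], and the contraction argument for PGD follows [16]. Section 3.2 uses polynomial approximation in the manner of Yomdin [17] and Dudley's random separation argument [18].

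## 2. Algorithm and Main Results

### 2.1 Setup

Write $B(p,s)$ for a closed Euclidean ball and $B_s=B(0,s)\subset\mathbb R^k$. Let $G:B_r\to\mathbb R^n$ be $L$-Lipschitz and let $\mathcal S=G(B_r)$. We observe (1.1) with $x^*\in\mathcal S$, where $A$ has independent $N(0,1/m)$ entries. The noise is arbitrary and may depend on $A$.

The letters $C,c$ denote positive absolute constants that may change between occurrences. A set is $\varepsilon$-separated if its mutual distances are at least $\varepsilon$. The largest size of an $\varepsilon$-separated subset of $U$ is $P(U,\varepsilon)$. The derivatives $\nabla G$ and $\nabla^2G$ are measured in the Hilbert–Schmidt norm.

### 2.2 Algorithm

We analyze the algorithm of [1].

> **Algorithm 1 (PGD).** Inputs: $y,A,G,T$. Set $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. $w_t\leftarrow x_t+\eta A^T(y-Ax_t)$.
> 2. $x_{t+1}\leftarrow$ a projection of $w_t$ onto $\mathcal S$.
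>
> Output $x_T$.

### 2.3 Gradient Descent Update

All upper bounds use $\eta=1$. With $v_t=x_t-x^*$, the first step reads
$$w_t-x^*=(I-A^TA)v_t+A^Te.$$

### 2.4 Projection Step

We allow a tolerance $\xi\ge0$: the point $x_{t+1}\in\mathcal S$ need only satisfy $\|x_{t+1}-w_t\|^2\le\operatorname{dist}(w_t,\mathcal S)^2+\xi^2$. Comparing with $x^*$ and expanding gives
$$\|v_{t+1}\|^2\le2\langle v_{t+1},(I-A^TA)v_t\rangle+2\langle Av_{t+1},e\rangle+\xi^2.\tag{2.1}$$

### 2.5 Analysis

**Definition 2.1.** The $k$-dimensional Hausdorff *content* of $X\subset\mathbb R^n$ is
$$\mathcal H(X)=\inf\Big\{\sum_i r_i^k:\ X\subset\bigcup_iB(p_i,r_i)\Big\},$$
where the infimum is over countable covers.

A flat $k$-dimensional disc of radius $s$ has content $s^k$, and $\mathcal H(\mathcal S)\le(Lr)^k$.

**Definition 2.2.** Fix a rate $\alpha\in(0,1/2]$. The matrix $A$ *recovers $x^*$ with floor $b$* if, for all $e$ and $\xi$, every run of Algorithm 1 satisfies
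$$\|x_t-x^*\|\le\alpha^{t-1}\operatorname{diam}\mathcal S+5\|e\|+2\xi+b\qquad(t\ge1).\tag{2.2}$$
If $b=0$, it recovers $x^*$ *exactly*.

**Theorem 2.3.** *Let $G$ be $L$-Lipschitz and $0<\delta\le Lr/2$. There is a Borel set $E\subset\mathcal S$, independent of $A$ and $m$, with $\mathcal H(E)\le\delta^k$, such that the following hold whenever*
$$m\ge C\alpha^{-2}k\log(Lr/\delta).$$

*(a) Each $x^*\in\mathcal S\setminus E$ is recovered exactly with probability at least $1-2e^{-c\alpha^2m}$.*

*(b) With probability at least $1-2e^{-c\alpha^2m}$, all $x^*\in\mathcal S$ are recovered with floor $\delta$.*

*(c) With probability at least $1-2e^{-c\alpha^2m}$, the set of all $x^*\in\mathcal S$ that are not recovered exactly has content at most $2\delta^k$.*

Part (b) is the known type of guarantee, included for comparison. Parts (a) and (c) are new, and are informative once $2\delta^k<\mathcal H(\mathcal S)$. For $\alpha=1/2$ and $m\ge Ck$, part (c) bounds the content of the failure set by $2(Lr)^ke^{-cm}$. A signal outside $\mathcal S$ is handled by applying (2.2) to a nearby $\bar x\in\mathcal S$, with noise $e+A(x^*-\bar x)$.

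For $x\in\mathcal S$ and $b>0$, define
$$U_x=\Big\{\frac{x'-x}{\|x'-x\|}:x'\in\mathcal S\setminus\{x\}\Big\},\qquad U^b=\Big\{\frac{v}{\max(\|v\|,b)}:v\in\mathcal S-\mathcal S\Big\}.$$
The following proposition is proved in Section 2.6.

**Proposition 2.4.** *Let $L=r=1$ and $0<\varepsilon\le1/2$. There is a Borel set $E_\varepsilon$ with $\mathcal H(E_\varepsilon)\le\varepsilon^k$ such that $P(U_x,\varepsilon)\le\varepsilon^{-Ck}$ for all $x\in\mathcal S\setminus E_\varepsilon$.*

A standard argument turns such a bound into convergence.

**Lemma 2.5.** *Let $U$ be $U_{x^*}$ or $U^b$. Suppose $\log P(U,\varepsilon)\le\Gamma\log(2/\varepsilon)$ for $0<\varepsilon\le1$, where $\Gamma\ge1$. If $m\ge C\alpha^{-2}\Gamma$, then with probability at least $1-2e^{-c\alpha^2m}$,*
$$\sup_{u,u'\in U}|\langle u,(I-A^TA)u'\rangle|\le\alpha/2.\tag{2.3}$$
*For $U=U_{x^*}$, (2.3) implies exact recovery of $x^*$. For $U=U^b$, it implies recovery of every signal with floor $b$.*

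*Proof.* Let $V=(U+U)\cup(U-U)$. By Dudley's entropy bound, its Gaussian width satisfies $w(V)\le C\sqrt\Gamma$. The matrix deviation inequality [19] states that, with probability at least $1-2e^{-s^2}$,
$$\sup_{v\in V}\big|\|Av\|-\|v\|\big|\le C\big(w(V)+s\sup_{v\in V}\|v\|\big)/\sqrt m.$$
Taking $s=c\alpha\sqrt m$ and polarizing gives (2.3).

Put $b=0$ in the first case, and let $a_t=\max(\|v_t\|,b)$. For $t\ge1$ we have $x_t\in\mathcal S$. By (2.3), $\|Au\|\le5/4$ on $U$. If $\|v_{t+1}\|>b$, then (2.1) gives
$$\|v_{t+1}\|^2\le\|v_{t+1}\|\big(\alpha a_t+\tfrac52\|e\|\big)+\xi^2.$$
Hence $a_{t+1}\le\max(b,\ \alpha a_t+\frac52\|e\|+\xi)$ in all cases. Induction yields $a_t\le\max(b,\alpha^{t-1}\operatorname{diam}\mathcal S)+5\|e\|+2\xi$. ∎

*Proof of Theorem 2.3.* Rescale so that $L=r=1$.

(a) Let $E=\mathcal S\cap\bigcup_{j\ge1}E_{2^{-j}\delta}$. Then $\mathcal H(E)\le\delta^k$. For $x\in\mathcal S\setminus E$ and $\varepsilon\le1$, we have $P(U_x,\varepsilon)\le(2/(\varepsilon\delta))^{Ck}$. Apply Lemma 2.5 with $\Gamma=Ck\log(1/\delta)$.

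(b) The map $v\mapsto v/\max(\|v\|,\delta)$ is $1/\delta$-Lipschitz. Hence $P(U^\delta,\varepsilon)\le(C/(\varepsilon\delta))^{2k}$, and the lemma applies again.

(c) Let $X_A$ be the set of $x\in\mathcal S\setminus E$ for which (2.3) fails with $U=U_x$. The supremum in (2.3) is lower semicontinuous in $(A,x)$, so Fubini's theorem applies. The measure $\mu$ in (2.4) below has mass $3^k$ and dominates content on $\mathcal S$. We get $\mathbb E\,\mu(X_A)\le2\cdot3^ke^{-c\alpha^2m}$, so
$$\mathbb P\{\mu(X_A)>\delta^k\}\le2(3/\delta)^ke^{-c\alpha^2m}\le2e^{-c\alpha^2m/2}.$$
Every signal outside $E\cup X_A$ is recovered exactly. ∎

### 2.6 Counting Directions

We now prove Proposition 2.4. It suffices to bound $P(U_x,7\varepsilon)$ outside a set of content $3\varepsilon^k$, and then to replace $\varepsilon$ by $\varepsilon/7$. We write $X\preceq1$ for $X\le\varepsilon^{-Ck}$. This notation absorbs factors $C^k$ and powers of $k$.

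The plan is to group the latent points into sheets, each represented by one point called an anchor. We show that there are few anchors, and that each sheet lies close to a few subspaces.

**Step 1: preliminaries.** Extend $G$ by setting $G(z)=G\big((2-\|z\|)_+\,z/\|z\|\big)$ for $\|z\|>1$. The extension is 1-Lipschitz, has range $\mathcal S$, and is constant outside $B_2$. Normalize Lebesgue measure $|\cdot|$ so that $|B_s|=s^k$. Then $\int\|\nabla G\|^2\le k2^k$.

By the Vitali covering theorem, a measurable $Z\subset\mathbb R^k$ can be covered by balls of total volume arbitrarily close to $|Z|$. Thus $\mathcal H(G(Z))\le|Z|$. In particular,
$$\mu(X):=|B_3\cap G^{-1}(X)|\quad\text{satisfies}\quad\mathcal H(X)\le\mu(X)\ \text{ for Borel }X\subset\mathcal S.\tag{2.4}$$

We also use Cartan's covering argument. For a finite measure $\nu$ on $\mathbb R^n$ and $\lambda>0$, there is a Borel set of content at most $5^k\nu(\mathbb R^n)/\lambda$ outside which
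$$\nu(B(x,s))\le\lambda s^k\quad\text{for all }s>0.\tag{2.5}$$
Indeed, the balls violating (2.5) have bounded radii. They therefore admit a disjoint subfamily whose fivefold enlargements cover them all, and the radii in this subfamily satisfy $\sum s_i^k\le\nu(\mathbb R^n)/\lambda$.

**Step 2: smoothing.** Let $G_s(z)=\mathbb E\,G(z+s\zeta)$ with $\zeta\sim N(0,I/k)$, and let $s_j=2^{-j}$. Since $\partial_sG_s=(s/k)\Delta G_s$,
$$\|G_s(z)-G(z)\|\le s,\qquad\|\partial_sG_s(z)\|\le s\|\nabla^2G_s(z)\|.\tag{2.6}$$
Put $f_j=s_j^2\|\nabla^2G_{s_j}\|^2$. For every frequency $\omega$, we have $\sum_{j\in\mathbb Z}s_j^2\|\omega\|^2e^{-s_j^2\|\omega\|^2/k}\le Ck$. Plancherel's theorem therefore gives
$$\sum_{j\in\mathbb Z}\int f_j\le Ck\int\|\nabla G\|^2\le C^k.\tag{2.7}$$

Next let $N_\theta(z)=P(\{\nabla G_{s_j}(z):j\ge0\},\theta)$. We claim that
$$\int(N_\theta(z)-1)\,dz\le C^k\theta^{-2}.\tag{2.8}$$
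Let $\zeta_j$ be the position of one standard Brownian motion in $\mathbb R^k$ at time $s_j^2/k$, and put $M_j=\nabla G_{s_j}(z-\zeta_j)$. Starting from $M_0$, stop each time this sequence has moved by at least $\theta/4$ from its last stopped value. Let $R$ be the number of stops. Values from one stop until just before the next differ by less than $\theta/2$, so
$$N_\theta(z)\le1+R+\#\{j\ge0:\|M_j-\nabla G_{s_j}(z)\|>\theta/4\}.$$

The substitution $z=z'+\zeta_0$ preserves the integral over $z$. For fixed $z'$,
$$M_j=\mathbb E[\nabla G(z'+\zeta_0)\mid\zeta_0-\zeta_1,\dots,\zeta_0-\zeta_j]$$
is a bounded martingale. Its stopped increments are orthogonal, so $(\theta/4)^2\,\mathbb E\int R\,dz\le\int\|\nabla G\|^2$. For the remaining term, the fundamental theorem of calculus gives
$$\mathbb E\int\|M_j-\nabla G_{s_j}(z)\|^2dz\le\mathbb E\|\zeta_j\|^2\int\|\nabla^2G_{s_j}\|^2=\int f_j.$$
Chebyshev's inequality and (2.7) now prove (2.8).

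**Step 3: the exceptional set.** Set
$$\Lambda=(15/\varepsilon)^k,\qquad W=\Lambda(5/\varepsilon)^k,\qquad\tau=1/(10W).$$
Then $1/\tau\preceq1$ and $\tau\le\varepsilon/100$. Given $x\in\mathcal S$, write $\rho(z)=\|G(z)-x\|$. Call a scale $s>0$ *flat* for $x$ if
$$s\|\nabla^2G_s(z)\|\le\tau^2\quad\text{for all }z\in\mathbb R^k\text{ with }\rho(z)\le s/\varepsilon.$$
We find $N_0,J\preceq1$ such that each of the following properties holds for all $x$ outside a Borel set of content at most $\varepsilon^k$.

- **(P1)** For $0<s\le2$, every $\varepsilon s$-separated subset of $\{z\in B_2:\rho(z)\le2s\}$ has at most $W$ points.
- **(P2)** If $\rho(a)>0$, then some $a'\in B(a,\rho(a))$ has $N_{\tau^2}(a')\le N_0$.
- **(P3)** The non-flat scales lie in at most $J$ dyadic intervals.

*Proof of (P1).* Apply (2.5) to $\mu$ with $\lambda=\Lambda$, and call the removed set $E'$. The open balls of radius $\varepsilon s/2$ around the separated points are disjoint, lie in $B_3$, and are mapped into $B(x,5s/2)$. Comparing volumes gives the bound $W$.

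*Proof of (P2).* By (2.8), there is $N_0\preceq1$ for which $Z=\{N_{\tau^2}>N_0\}$ has $|Z|\le(\varepsilon/15)^k$. Apply (2.5) to $\nu(X)=|Z\cap G^{-1}(X)|$ with $\lambda=3^{-k}$. The ball $B(a,\rho(a))$ is mapped into $B(x,2\rho(a))$, so $Z$ occupies at most a fraction $(2/3)^k$ of it.

*Proof of (P3).* For $j\in\mathbb Z$, let $Z_j$ be the set of $z$ such that $s\|\nabla^2G_s(z)\|>\tau^2$ for some $s\in(2s_j,4s_j]$. Let $Q_j$ be a maximal $s_j$-separated subset of $Z_j$.

For $q\in Q_j$ and the corresponding $s$, the tensor $\nabla^2G_s(q)$ is the average of $\nabla^2G_{s_j}$ under $N(q,vI/k)$, where $v=s^2-s_j^2\in[3s_j^2,15s_j^2]$. For any $z\in B(q,s_j)$, this Gaussian density is at most $10^{k/2}e^{k/30}\le4^k$ times the density of $N(z,30s_j^2I/k)$. By Jensen's inequality,
$$\tau^4\le16\cdot4^k\,\mathbb E f_j(z+\sqrt{30}\,s_j\zeta)\qquad(z\in B(q,s_j)).$$
Integrate over the disjoint open balls of radius $s_j/2$ around $Q_j$, and sum using (2.7). This gives $\sum_j s_j^k\,\#Q_j\preceq1$.

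If $(2s_j,4s_j]$ contains a non-flat scale for $x$, then $x\in B(G(q),5s_j/\varepsilon)$ for some $q\in Q_j$. The number of such $j$ is therefore at most
$$F(x)=\sum_j\sum_{q\in Q_j}\mathbf 1\{x\in B(G(q),5s_j/\varepsilon)\}.$$
Every ball $B$ of radius $s$ satisfies $\mu(B\setminus E')\le\Lambda(2s)^k$, by (2.5) at a point of $B\setminus E'$. Hence $\int_{\mathcal S\setminus E'}F\,d\mu\preceq1$. By Markov's inequality and (2.4), for some $J\preceq1$ the set $\{x\in\mathcal S\setminus E':F(x)>J\}$ has content at most $\varepsilon^k$. We remove this set in addition to $E'$, which was already removed for (P1).

**Step 4: anchors.** Fix $x$ satisfying (P1)–(P3). Call $s\in(0,2]$ *quiet* if $s\le\tau$ and every scale in $[\tau s,2s/\tau]$ is flat. The other scales in $(0,2]$ lie in at most $J'=C(J+1)\log(1/\tau)\preceq1$ dyadic intervals. Integrating (2.6) shows that
$$\|G(z)-G_\ell(z)\|\le s+\tau^2\ell\quad\text{if }s\le\ell,\ \rho(z)\le s/\varepsilon,\text{ and all scales in }[s,\ell]\text{ are flat}.\tag{2.9}$$

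Let $Y\subset B_1$ be a finite set on which $\rho>0$ and the directions $u(z)=(G(z)-x)/\rho(z)$ are $7\varepsilon$-separated. We must show that $\#Y\preceq1$.

If $\rho(z),\rho(z')\in(s,2s]$, then
$$\|z-z'\|\ge\|G(z)-G(z')\|\ge s\|u(z)-u(z')\|.$$
By (P1), each such interval accounts for at most $W$ points of $Y$. After deleting at most $J'W$ points, we may assume that $\rho(z)$ is quiet for all $z\in Y$.

Process the remaining points in nondecreasing order of $\rho$. Assign $z$ to an earlier anchor $a$ with $\tau\|z-a\|\le\rho(z)$, if there is one. Otherwise declare $z$ an anchor and assign it to itself. Distinct anchors $a,b$ then satisfy
$$\max(\rho(a),\rho(b))<\tau\|a-b\|.\tag{2.10}$$

**Step 5: there are at most $J'W$ anchors.** We first show that the distance $\ell=\|a-b\|$ between two anchors is never quiet. Suppose that it is, and put
$$z(t)=a+t(b-a),\qquad g(t)=\big(G_\ell(z(t))-x\big)/\ell.$$
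By (2.10) and (2.9) with $s=\tau\ell$, we have $\|g(0)\|,\|g(1)\|\le3\tau$.

Flatness gives $\|g''(t)\|\le\tau^2$ whenever $\rho(z(t))\le2\ell$. This condition holds on $[0,1]$, so $\|g'(0)\|\le7\tau$. By (2.6), it also holds whenever $\|g(t)\|\le1$. A continuity argument now gives
$$\|g(t)\|\le3\tau+7\tau t+\tau^2t^2/2<1\qquad(0\le t\le W).$$
Thus $z(0),z(1),\dots,z(\lfloor W\rfloor)$ are $\ell$-separated points with $\rho\le2\ell$. They lie in $B_2$ because $W\ell\le1/10$. There are more than $W$ of them, which contradicts (P1).

Now group the anchors by the dyadic interval $(s,2s]$ containing their distance to the nearest other anchor. At most $J'$ intervals occur. Each group is $s$-separated and has $\rho\le2s$ by (2.10), so it has at most $W$ members.

**Step 6: each anchor accounts for few directions.** For an anchor $a$, take $a'$ from (P2). Fix a $\tau^2$-net $\mathcal T_a$ of $\{\nabla G_{s_j}(a'):j\ge0\}$ with at most $N_0$ members.

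Let $z$ be assigned to $a$, and let $\ell$ be the power of two in $[\rho(z)/\tau,2\rho(z)/\tau)$. Since $\rho(z)$ is quiet, $\ell\le1$ and all scales in $[\varepsilon\rho(z),\ell]$ are flat. Since $\rho(a)\le\rho(z)$, (2.9) bounds $\|G-G_\ell\|$ by $\varepsilon\rho(z)+\tau^2\ell$ at both $a$ and $z$.

The ball $B(a,\ell)$ contains $z$ and $a'$, and $\rho\le2\ell$ on it. Hence $\|\nabla^2G_\ell\|\le\tau^2/\ell$ there, and some $T\in\mathcal T_a$ satisfies $\|\nabla G_\ell-T\|\le3\tau^2$ throughout the ball. Consequently,
$$\|G(z)-G(a)-T(z-a)\|\le2\varepsilon\rho(z)+5\tau^2\ell\le3\varepsilon\rho(z).$$
So $u(z)$ is within $3\varepsilon$ of the span of $G(a)-x$ and the columns of $T$. This subspace has dimension at most $k+1$.

For fixed $(a,T)$, the projections of these directions onto that subspace are $\varepsilon$-separated points of its unit ball. There are at most $(3/\varepsilon)^{k+1}$ of them. Restoring the deleted points,
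$$\#Y\le J'W\big(1+N_0(3/\varepsilon)^{k+1}\big)\preceq1.$$
This proves Proposition 2.4. ∎

## 3. Models and Examples

We apply the result to random signals and to smooth networks, and then construct a generator showing that it is sharp.

### 3.1 Random Signals

Suppose the signal has a law $\nu$ on $\mathcal S$ with $\nu(B(p,s))\le(s/\sigma_0)^k$ for all balls. Such a $\sigma_0$ exists, for example, if some $k$ pixels have a bounded joint density. Then $\nu(X)\le\mathcal H(X)/\sigma_0^k$.

For $\beta\in(0,1)$, apply Theorem 2.3(c) with $\delta=\sigma_0\beta^{1/k}/2$ and $\alpha=1/2$. With high probability, one matrix with
$$m\ge C\big(k\log(2Lr/\sigma_0)+\log(1/\beta)\big)$$
rows recovers all but a $\beta$-fraction of the signals exactly. No accuracy parameter appears in this bound.

### 3.2 Smooth Networks

**Theorem 3.1.** *Let $0<\kappa\le1/2$ and $0<\delta\le1/4$. Suppose $G:B_1\to\mathbb R^n$ extends holomorphically to the $\kappa$-neighborhood of $B_1$ in $\mathbb C^k$, with $\|G\|\le1$ there. Then parts (a) and (b) of Theorem 2.3 hold, with $\mathcal H(E)\le\delta^k$, whenever*
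$$m\ge C\alpha^{-2}k\log\big(k\kappa^{-1}\log(1/\delta)\big).$$

*Proof.* We use Warren's theorem [20]: for $\ell\ge q$ real polynomials of degree at most $p$ in $q$ variables, the set where none vanishes has at most $(Cp\ell/q)^q$ connected components.

*Polynomial maps.* Suppose a polynomial map $\mathbb R^q\to\mathbb R^n$ of degree at most $p$ takes $N$ nonzero values with $\varepsilon$-separated directions. A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. Hence some $\ell=q+\lceil2\pi\varepsilon^{-1}\log N\rceil$ hyperplanes avoid all these values and separate all pairs. Warren's theorem gives
$$N^{1/q}\le Cp\big(1+\varepsilon^{-1}\log N^{1/q}\big),$$
and so $N\le(Cp/\varepsilon)^{2q}$.

*Long secants.* Choose a $\kappa/4$-net of $B_1$ with at most $(9/\kappa)^k$ points $c_i$. By Cauchy's estimate on complex lines, the degree-$p$ Taylor polynomial $T_i$ at $c_i$ is within $2^{-p}$ of $G$ on $B(c_i,\kappa/2)$.

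For $b,\varepsilon\le1$, take $p=\lceil\log_2(8/(\varepsilon b))\rceil$. Each element of $U^b$ is then within $\varepsilon/4$ of a nonnegative multiple, of norm at most one, of some $T_i(z)-T_{i'}(z')$. Apply the polynomial bound with $q=2k$ to each pair $(i,i')$ and discretize the norm. This gives
$$P(U^b,\varepsilon)\le\big(Cp/(\kappa\varepsilon)\big)^{Ck}.\tag{3.1}$$
With $b=\delta$, Lemma 2.5 proves part (b).

*Short secants.* On $B_{1+\kappa/2}$, the first and second directional derivatives of $G$ are bounded by $H=8/\kappa^2$. Apply (2.5) to the image under $G$ of Lebesgue measure on this ball, with $\lambda=(10/\delta)^k$. This removes a set $E$ of content at most $\delta^k$. Fix $x\in\mathcal S\setminus E$, define $\rho$ as before, and put $\sigma=\frac12(\delta/(120H))^k$.

If $a\in B_1$ and $\rho(a)\le\sigma^2$, then $\|\nabla G(a)v\|\ge4H\sigma$ for every unit vector $v$. Otherwise $\rho\le6H\sigma^2$ on the disjoint open balls of radius $\sigma^2/2$ centered at $a+j\sigma^2v$, $0\le j\le1/\sigma$. Then (2.5) would give $1/\sigma\le\lambda(12H)^k$, which is false. For such $a$, Taylor's theorem now yields
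$$\|G(z)-G(a)\|\ge3H\sigma\|z-a\|\qquad(\|z-a\|\le\sigma).\tag{3.2}$$

Let $\varepsilon\le1/3$ and $b=\varepsilon\sigma^2$. Take a finite set of latent points whose directions from $x$ are $3\varepsilon$-separated. Those with $\rho\ge b$ are counted by (3.1). Process the others in nondecreasing order of $\rho$. Assign each to an earlier anchor within distance $\sigma$, or make it an anchor if there is none.

If $z$ is assigned to $a$, then $\|z-a\|\le2\rho(z)/(3H\sigma)$ by (3.2). Hence
$$\|G(z)-G(a)-\nabla G(a)(z-a)\|\le\rho(z)^2/\sigma^2\le\varepsilon\rho(z).$$
As in Step 6, each anchor accounts for at most $(3/\varepsilon)^{k+1}$ points.

For an anchor $a\in B(c_i,\kappa/4)$, we have $\|T_i(a)-x\|<3b$. By (3.2), $\|T_i-x\|>3b$ on the sphere of radius $\sigma$ about $a$. The anchors in $B(c_i,\kappa/4)$ therefore lie in distinct components of $\{\|T_i-x\|^2\ne9b^2\}$. Warren's theorem bounds the total number of anchors by $(Cp/\kappa)^k$.

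Thus $P(U_x,3\varepsilon)\le(Cp/(\kappa\varepsilon))^{Ck}$, where $p\le Ck\log(1/(\varepsilon\delta\kappa))$. Lemma 2.5 proves part (a). ∎

Consider a network with $d$ layers, arbitrary biases, and weight matrices of operator norm at most $M\ge2$. The activations tanh, sigmoid, softplus, SiLU and GELU are holomorphic on $|\operatorname{Im}t|<1$, with derivative bounded there by an absolute constant $C_0\ge1$. A complex perturbation of a real input of size less than $(C_0M)^{-d}$ therefore stays below one at every layer.

If $k\le n$, $r\ge1$ and $M,r\le n^{O(1)}$, translation and rescaling put the network in the setting of Theorem 3.1 with $\kappa=n^{-O(d)}$. For $\alpha=1/2$, the requirement becomes
$$m=O\big(kd\log n+k\log\log(1/\delta)\big).$$
In particular, $O(kd\log n)$ measurements allow $\delta=\exp(-n^d)$, for every such choice of weights.

### 3.3 A Worst-Case Generator

**Theorem 3.2.** *Let $k\le m\le n-k-2$, $K\ge2$ and $L,r>0$. There is a $C^\infty$, $L$-Lipschitz generator on $B_r$ for which the following hold with probability at least $1-3e^{-cm}$.*

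*(a) On a set of signals of content at least $(Lr)^kK^{-Cm}$, Algorithm 1 with $e=0$ and $\xi=0$ stalls at a wrong point, for all step sizes in $(0,K]$.*

*(b) For every decoder $\mathcal D:\mathbb R^m\to\mathbb R^n$, which may depend on $A$ and $G$, the signals $x^*$ with $\|\mathcal D(Ax^*+e)-x^*\|>K\|e\|$ for some $e$ form a set of content at least $(Lr)^kK^{-Cm}$.*

*Proof.* Fix an orthogonal sum $V=\mathbb Ru_0\oplus\mathbb R^k\oplus\mathbb R^{m+1}\subset\mathbb R^n$ with $\|u_0\|=1$. Put $\theta=1/(200K)$ and $D=B_{\theta^2}\subset\mathbb R^k$. Let $u_1,\dots,u_N$ be a symmetric $\theta^2$-net of the unit sphere of $\mathbb R^{m+1}$, with $N\le K^{Cm}$. Define
$$\mathcal S=[\theta u_0,u_0]\cup\bigcup_{i=1}^N\big([u_0,u_i]\cup(u_i+D)\big).$$

*Parametrization.* Pack $N+1$ balls $B(c_i,a)$, $0\le i\le N$, with disjoint interiors into $B_1$, where $a=(N+1)^{-1/k}/4$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Let $\psi(z)$ be the positive multiple of $\chi(2\|z\|)z$ whose range is $B_1$. For $\|z\|\le1$ and $i\ge1$, set
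$$G(c_i+az)=u_0+\chi(\|z\|)(u_i-u_0)+\theta^2\psi(z),$$
$$G(c_0+az)=u_0-\chi(\|z\|)(1-\theta)u_0.$$
Set $G=u_0$ elsewhere. This map is smooth and $C/a$-Lipschitz, with range $\mathcal S$.

*The matrix.* Since $\dim V\le4m$, standard Gaussian bounds give $\|A|_V\|\le4$ and $\|Au_0\|\ge1/2$ with the stated probability. The kernel of $A$ meets $\mathbb R^{m+1}$ nontrivially, so $\|Au_i\|\le4\theta^2$ for some $i\ge1$.

*Part (a).* Let $x^*\in u_i+D$, so that $\|y\|\le8\theta^2$. For $x\in\{0,\theta u_0\}$, put $w=x+\eta A^T(y-Ax)$. The component of $w$ in $V$ has norm at most
$$\theta+4K(8\theta^2+4\theta)\le1/4.$$
Points of $\mathcal S$ outside the segment $[\theta u_0,u_0]$ have norm at least $1/\sqrt2$. Hence the projection of $w$ lies on that segment.

If $x=0$, then $\langle w,u_0\rangle\le32K\theta^2\le\theta$. If $x=\theta u_0$, then
$$\langle w,u_0\rangle\le\theta+\eta\|Au_0\|\big(8\theta^2-\theta\|Au_0\|\big)\le\theta.$$
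Thus $x_t=\theta u_0$ for all $t\ge1$. The failure set contains the disc $u_i+D$, which has content $\theta^{2k}$.

*Part (b).* For $v\in D$, both signals $v\pm u_i$ produce the observation $Av$ with noise of norm at most $4\theta^2$. Their distance is $2>8K\theta^2$, so the decoder fails on at least one of them. The orthogonal projection of the failure set onto $\mathbb R^k$ therefore contains $D$. Its content is again at least $\theta^{2k}$.

Finally, replace $G$ by $z\mapsto(aLr/C)G(z/r)$, which is $L$-Lipschitz on $B_r$. Both failures are invariant under scaling. The content becomes at least $(aLr\theta^2/C)^k\ge(Lr)^kK^{-Cm}$, since $k\le m$. ∎

Take $K=5$, the noise constant in (2.2). For $Ck\le m\le n-k-2$, Theorems 2.3(c) and 3.2 show that the worst-case content of the set on which exact, stable recovery fails is $(Lr)^ke^{-\Theta(m)}$, and that PGD attains this order.
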